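# Gradient monotonicity versus monotonicity: an exponential separation for best-response methods in smooth equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** The number of inner optimization problems that gap function methods must solve is studied for smooth equilibrium problems over a compact convex subset of the unit ball of $\mathbb R^n$. If the gradient mappings of the bifunction are monotone and $\Lambda$-Lipschitz, a deterministic method reaches gap $\varepsilon$ with $O(n^3(\Lambda/\varepsilon)\log(2n\Lambda/\varepsilon))$ unregularized best responses, using no values, derivatives or constants. If the bifunction is instead strongly monotone, with a Lipschitz constant polynomial in $n$, every randomized method needs $2^{\Omega(n^{1/5})}$ queries in the worst case to reach a constant accuracy. This holds even with access to all the gap and D-gap functions with Euclidean regularization parameters in $[0,1]$. Finally, a positive power of $1/\varepsilon$ is unavoidable in the first bound: best responses alone do not allow a complexity polynomial in $n$ and $\log(1/\varepsilon)$, even for the variational inequalities of smooth convex minimization.

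**Keywords:** Equilibrium problem, gap function, best response, monotonicity, oracle complexity.

## 1 Introduction

This paper deals with the *equilibrium problem*

$$\text{find } x^*\in C \text{ s.t. } f(x^*,y)\ge 0,\qquad \forall\,y\in C, \tag{EP}$$

where $C\subset\mathbb R^n$ is nonempty, compact and convex. After scaling, $C$ lies in the Euclidean unit ball $B$. The bifunction $f:\mathbb R^n\times\mathbb R^n\to\mathbb R$ is always taken to be continuously differentiable, with $f(x,x)=0$ on $C$ and $f(x,\cdot)$ convex for every $x\in\mathbb R^n$. Variational inequalities correspond to $f(x,y)=\langle F(x),y-x\rangle$, and Nash games fit the format as well (see [5]).

Descent methods for (EP) are built on the gap functions

$$\varphi_\sigma(x)=-\min\{\,f(x,y)+\tfrac\sigma2\|y-x\|^2\ :\ y\in C\,\},\qquad \sigma\ge0, \tag{1}$$

and on their differences, the D-gap functions. A minimizer in (1) is denoted by $y_\sigma(x)$, and for $\sigma=0$ it is called a *best response* to $x$. We measure accuracy by $\varphi=\varphi_0$, which is continuous and non-negative on $C$ and vanishes there exactly at the solutions.

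Bigi and Passacantando [6] proved the convergence of a D-gap method which can drive one of its parameters to zero and needs no Lipschitz constant. Their key assumption is the monotonicity of the gradient mappings, which we use in the form

$$\langle\nabla_xf(x,y)-\nabla_xf(x,z),\,y-z\rangle\ge0,\qquad\forall\,x,y,z\in C. \tag{2}$$

Extragradient and proximal methods rely instead on the weaker condition that $f$ be *monotone*, i.e., $f(x,y)+f(y,x)\le0$ on $C$. Assumptions on $\nabla_xf$ are typical of descent methods [4, 5, 7]. It is natural to ask whether they are just an artifact of the proofs, and how much they yield when the regularization disappears.

The earlier results on best responses mostly concern particular algorithms or finite games. Hough [16] proved that Hammond's generalized fictitious play [13] converges for smooth monotone variational inequalities, with no rate on general sets. Harks [14] obtained rates on polytopes under a local coercivity condition. Fictitious play can be extremely slow [1, 9], although a sampled version has polynomial regret bounds in finite games [17]. For bimatrix games, cutting planes in the space of the unknown payoffs appear in [3], and a logarithmic dependence on the accuracy is achieved in [11] when one player has boundedly many strategies. The lower bound of [15] applies to all algorithms, but it is polynomial in the number of strategies.

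We prove three results. In all of them $C$ is known, and only the number of solved subproblems is counted.

- Under (2), best responses alone suffice. A deterministic method converges for every such $f$, and it uses $O(n^3(\Lambda/\varepsilon)\log(2n\Lambda/\varepsilon))$ responses if $\nabla_xf$ is $\Lambda$-Lipschitz on $3B\times C$ (Theorem 3.1).
- Condition (2) cannot be replaced by monotonicity, nor by strong monotonicity together with strong convexity. With $\Lambda$ polynomial in $n$, every randomized method needs $2^{\Omega(n^{1/5})}$ queries, even if it receives $y_\sigma$, $\varphi_\sigma$ and $\nabla\varphi_\sigma$ for any $\sigma\in[0,1]$ (Theorem 4.1).
- Under (2) and with $\Lambda=1$, at least $\varepsilon^{-c}$ best responses are needed already in dimension $O(\log^2(1/\varepsilon))$, where $c>0$ is absolute (Theorem 4.2).

To our knowledge, neither a polynomial bound for this nonlinear class nor such lower bounds appear in the literature.

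Section 2 shows how to average best responses so that the gap decreases. Section 3 gives the method and its complexity, while Section 4 contains the lower bounds.

## 2 Gap functions and best responses

A best response to $x$ need not provide a descent direction for the nonsmooth function $\varphi$. Under (2), it is enough to move towards a point that is nearly a best response to the *new* iterate.

**Lemma 2.1.** Suppose (2) holds. Let $x,\bar y\in C$, $t\in(0,1]$ and $p=x+t(\bar y-x)$. Then

$$\varphi(p)\le(1-t)\varphi(x)+\max_{u\in C}\,[f(p,\bar y)-f(p,u)].$$

*Proof.* Both $p-x$ and $\bar y-p$ are non-negative multiples of $\bar y-x$. Hence (2) gives $\langle\nabla_xf(\xi,\bar y)-\nabla_xf(\xi,p),p-x\rangle\ge0$ for all $\xi\in[x,p]$. Integrating along this segment and using the convexity of $f(x,\cdot)$, we get

$$-f(p,\bar y)\le f(x,p)-f(x,\bar y)\le-(1-t)f(x,\bar y)\le(1-t)\varphi(x).$$

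Adding $\max_u[f(p,\bar y)-f(p,u)]$ to both sides proves the claim. □

Making the last term vanish amounts to solving (EP) on $x+t(C-x)$. In convex optimization such contracted sets underlie the methods of [10]. We replace this fixed point problem with a condition on first and second moments.

Points $w_i,y_i\in C$ and weights $\lambda_i\ge0$ with sum one form a *$\delta$-balanced family* if

$$\sum_i\lambda_i\langle Aw_i+b,\,y_i-w_i\rangle\ge-\delta\qquad\forall\,(A,b)\in\Theta,$$

where $\Theta=\{(A,b):A+A^T\succeq0,\ \|A\|_F\le1,\ \|b\|\le1\}$ and $\|\cdot\|_F$ is the Frobenius norm. The means $\bar w=\sum\lambda_iw_i$ and $\bar y=\sum\lambda_iy_i$ of such a family satisfy

$$\|\bar y-\bar w\|\le\delta,\qquad \sum_i\lambda_i\,y_i(w_i-\bar w)^T=S+E,\quad S=S^T\succeq0,\quad\|E\|_F\le2\delta. \tag{3}$$

Indeed, $A=0$ gives the first inequality. The dual of the cone $\{A:A+A^T\succeq0\}$ consists of the symmetric positive semidefinite matrices. Thus, $b=0$ shows that $M=\sum\lambda_i(y_i-w_i)w_i^T$ is within distance $\delta$ of such a matrix. The sum in (3) equals $M-(\bar y-\bar w)\bar w^T+\sum\lambda_i(w_i-\bar w)(w_i-\bar w)^T$, so (3) follows.

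Balanced families can be found for an arbitrary map. The argument follows the cutting plane ideas of [3, 19, 20].

**Lemma 2.2.** Given any map $Y:C\to C$ and $\delta\in(0,1]$, a $\delta$-balanced family with $y_i=Y(w_i)$ can be found deterministically with at most $N=\lceil3(n^2+n)\ln(5/\delta)\rceil$ evaluations of $Y$.

*Proof.* Set $\Theta_0=\Theta$, which is a convex body in dimension $n^2+n$. For $i=1,\dots,N$, let $\theta_i=(A_i,b_i)$ be the centroid of $\Theta_{i-1}$. Choose $w_i\in C$ solving the affine variational inequality

$$\langle A_iw_i+b_i,u-w_i\rangle\ge0\qquad\forall\,u\in C,$$

and compute $y_i=Y(w_i)$. If $y_i=w_i$, this single pair is balanced. Otherwise, $\ell_i(A,b)=\langle Aw_i+b,y_i-w_i\rangle$ is a nonzero linear function with $\ell_i(\theta_i)\ge0$ and $|\ell_i|\le4$ on $\Theta$. Set

$$\Theta_i=\{\theta\in\Theta_{i-1}:\ell_i(\theta)\le\ell_i(\theta_i)\}.$$

A hyperplane through the centroid of a convex body leaves at least a fraction $1/e$ of the volume on each side [12]. Hence $\operatorname{vol}\Theta_N\le(1-1/e)^N\operatorname{vol}\Theta$.

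If no weights balance the $N$ pairs, the minimax theorem provides $\theta^*\in\Theta$ with $\ell_i(\theta^*)<-\delta$ for all $i$. Then every $\ell_i$ is non-positive on $(1-\delta/5)\theta^*+(\delta/5)\Theta$, so this set lies in $\Theta_N$. Consequently $(\delta/5)^{n^2+n}\le(1-1/e)^N$, which contradicts the choice of $N$. □

To treat continuous and Lipschitz gradients together, let $\Lambda,\eta\ge0$ satisfy

$$\|\nabla_xf(x,y)-\nabla_xf(x',y')\|\le\Lambda(\|x-x'\|+\|y-y'\|)+\eta \tag{4}$$

for all $x,x'\in3B$ and $y,y'\in C$. By uniform continuity, a suitable $\Lambda$ exists for every $\eta>0$.

**Lemma 2.3.** Suppose (2) and (4) hold, $x\in C$ and $0<t\le1/\sqrt n$. Consider a $t$-balanced family in which each $y_i$ is a best response to $x+t(w_i-x)$. Then $p=x+t(\bar y-x)$ satisfies

$$f(p,\bar y)-f(p,u)\le14n\Lambda t^2+11\sqrt n\,\eta t\qquad\forall\,u\in C.$$

*Proof.* Write $H(y)=\nabla_xf(p,y)$ and $R(s)=\Lambda s^2/2+\eta s$. For $y\in C$ and $\|d\|\le2$, inequality (4) gives

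$$|f(p+d,y)-f(p,y)-\langle H(y),d\rangle|\le R(\|d\|). \tag{5}$$

Since $y_i$ is a best response to $p+t(w_i-\bar y)$, we have

$$f(p,y_i)-f(p,u)+t\langle H(y_i)-H(u),w_i-\bar y\rangle\le2R(2t).$$

Set $J=\sum\lambda_if(p,y_i)-f(p,\bar y)$ and $Q=\sum\lambda_i\langle H(y_i),w_i-\bar w\rangle$. Averaging and using $\|\bar y-\bar w\|\le t$, we get

$$f(p,\bar y)-f(p,u)+J+tQ\le2R(2t)+t^2(2\Lambda+\eta). \tag{6}$$

It remains to bound $J+tQ$ from below.

Let $a_1,\dots,a_n$ be orthonormal eigenvectors of the matrix $S$ in (3), with eigenvalues $c_l\ge0$. Let $\mu_i^{l+}$ and $\mu_i^{l-}$ be the positive and negative parts of $\lambda_i\langle w_i-\bar w,a_l\rangle$. For each $l$ these two systems of weights have the same total mass $m_l$. Discard the indices with $m_l=0$, and put $y^{l\pm}=\sum_i\mu_i^{l\pm}y_i/m_l$. Then

$$\sum_{l,\pm}\mu_i^{l\pm}\le2\sqrt n\,\lambda_i,\qquad\sum_lm_l\le\sqrt n,\qquad z_l:=m_l(y^{l+}-y^{l-})=c_la_l+Ea_l.$$

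Put $J^{l\pm}=\sum_i\mu_i^{l\pm}f(p,y_i)-m_lf(p,y^{l\pm})$. The point $\bar y$ is a convex combination of the points $y^{l\pm}$, with weights $m_l/(2\sqrt n)$, and of the points $y_i$, with weights $\lambda_i-\sum_{l,\pm}\mu_i^{l\pm}/(2\sqrt n)$. Therefore, Jensen's inequality gives

$$\sum_{l,\pm}J^{l\pm}\le2\sqrt n\,J.$$

Now take $s=2\sqrt n\,t\le2$. The convexity of $f(p\pm sa_l,\cdot)$ and (5) imply

$$J^{l\pm}\pm s\Big\langle\sum_i\mu_i^{l\pm}H(y_i)-m_lH(y^{l\pm}),\,a_l\Big\rangle\ge-2m_lR(s).$$

Summing over $l$ and both signs, and dividing by $2\sqrt n$, we obtain

$$J+tQ\ge t\sum_l\langle h_l,a_l\rangle-2R(s),\qquad h_l:=m_l\big(H(y^{l+})-H(y^{l-})\big). \tag{7}$$

If $z_l=0$, then $h_l=0$. Otherwise, (2) gives $\langle h_l,z_l\rangle\ge0$, while (4) gives $\|h_l\|\le\Lambda\|z_l\|+\eta m_l$. Since $c_l\ge0$, we also have $\big\|\,\|z_l\|a_l-z_l\big\|\le2\|Ea_l\|$. Hence

$$\langle h_l,a_l\rangle\ge\big\langle h_l,\,a_l-z_l/\|z_l\|\big\rangle\ge-2\Lambda\|Ea_l\|-2\eta m_l.$$

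It follows that $\sum_l\langle h_l,a_l\rangle\ge-4\sqrt n\,\Lambda t-2\sqrt n\,\eta$. Combining this with (6) and (7) yields

$$f(p,\bar y)-f(p,u)\le(6+4\sqrt n+4n)\Lambda t^2+(5+6\sqrt n)\eta t,$$

which implies the claim. □

## 3 Solution method

The above lemmas lead to a method which queries only feasible points. Ties among best responses may be broken arbitrarily.

**Algorithm**

**Step 0.** Let $x^0$ be a best response to any point of $C$, and set $k=0$.

**Step 1.** Set $t_k=2/(k+2n)$. Apply Lemma 2.2 with $\delta=t_k$, taking as $Y(w)$ a best response to $x^k+t_k(w-x^k)$.

**Step 2.** Let $\bar y^k$ be the mean of the responses in the resulting family. Set $x^{k+1}=x^k+t_k(\bar y^k-x^k)$, increase $k$ by one and return to Step 1.

**Theorem 3.1.** If $f$ satisfies (2), then $\varphi(x^k)\to0$ and every cluster point of $\{x^k\}$ solves (EP). If in addition (4) holds with $\eta=0$, then

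$$\varphi(x^k)\le\frac{56\,n\Lambda}{k+2n}.$$

In this case, any accuracy $\varepsilon\in(0,\Lambda]$ is reached after $O\big(n^3(\Lambda/\varepsilon)\log(2n\Lambda/\varepsilon)\big)$ best responses.

*Proof.* Take any pair $(\Lambda,\eta)$ satisfying (4), and put $e_k=\varphi(x^k)-11\sqrt n\,\eta$. Since $t_k\le1/n$, Lemmas 2.1 and 2.3 give

$$e_{k+1}\le(1-t_k)e_k+14n\Lambda t_k^2.$$

Let $x^0$ be a best response to $x'$. By (4), the function $f(\cdot,x^0)-f(\cdot,u)$ is $(2\Lambda+\eta)$-Lipschitz on $C$ for each $u\in C$, and it is non-positive at $x'$. Thus $\varphi(x^0)\le4\Lambda+2\eta$, and so $e_0\le4\Lambda$.

If $e_k\le56n\Lambda/m$ with $m=k+2n$, then

$$e_{k+1}\le56n\Lambda\,\frac{m-1}{m^2}\le\frac{56n\Lambda}{m+1}.$$

By induction, $\varphi(x^k)\le56n\Lambda/(k+2n)+11\sqrt n\,\eta$ for all $k$. As $\eta>0$ can be arbitrarily small, $\varphi(x^k)\to0$, and the continuity of $\varphi$ settles the cluster points. The remaining claims follow by taking $\eta=0$ and counting the responses through Lemma 2.2. □

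### 3.1 Linear coupling

A single balanced family is enough when

$$f(x,y)=\langle Ax,y-x\rangle+g(y)-g(x),\qquad A+A^T\succeq0,\quad g\text{ convex}. \tag{8}$$

Both families of test problems in [6] have this form. Neither $A$ nor $g$ has to be known.

**Proposition 3.1.** If (8) holds, then $O(n^2\log(5/\delta))$ best responses provide $\bar y\in C$ with $\varphi(\bar y)\le4\delta\|A\|_F$, for any $\delta\in(0,1]$.

*Proof.* Apply Lemma 2.2 to a best response map. Averaging the inequalities $g(y_i)+\langle Aw_i,y_i\rangle\le g(u)+\langle Aw_i,u\rangle$ and using (3), we get

$$g(\bar y)-g(u)+\langle A\bar w,\bar y-u\rangle\le-\langle A,S+E\rangle_F\le2\delta\|A\|_F.$$

Replacing $A\bar w$ with $A\bar y$ changes the left-hand side by at most $2\delta\|A\|_F$. □

## 4 Lower bounds

A *method* chooses its queries and its output in $C$ as measurable functions of the previous answers and of a random seed. No restriction is placed on its computations.

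Both constructions hide a long chain of random vectors that can only be discovered in order. The next lemma is a version of a standard argument (see [8, 18]). Here the chain is exponentially longer than the dimension.

Consider $M$ independent random vectors $e_\nu$, each uniform on the unit sphere of a $d$-dimensional subspace of $\mathbb R^n$ with orthogonal projection $P_\nu$. Each index $\nu$ has a *rank* in $\{1,\dots,N\}$. Given $\delta\in(0,1)$, call $x$ *$t$-blind* if $\langle e_\nu,x\rangle\le\delta\|P_\nu x\|$ for all $\nu$ of rank greater than $t$.

**Lemma 4.1.** Consider an instance depending on the vectors $e_\nu$, and an event $\mathcal E$. Suppose that, on $\mathcal E$ and for $1\le t\le N-2$, the answer at any $t$-blind point is given by a fixed measurable function of the query and of the vectors of rank at most $t+1$. Then, for any method making at most $N-2$ queries,

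$$\mathbb P\big(\mathcal E\text{ holds and the output is }(N-1)\text{-blind}\big)\ge\mathbb P(\mathcal E)-MNe^{-d\delta^2/2}.$$

*Proof.* We may assume that exactly $N-2$ queries are made. Run the method answering its $t$-th query with the $t$-th of the given functions. Denote the query points by $x^1,\dots,x^{N-2}$ and the output by $x^{N-1}$.

By induction, $x^t$ is independent of the vectors of rank greater than $t$. A spherical cap $\{e:\langle e,v\rangle>\delta\}$ with $\|v\|=1$ has measure at most $e^{-d\delta^2/2}$ [2]. Hence every $x^t$ is $t$-blind, except with probability at most $MNe^{-d\delta^2/2}$. When this happens and $\mathcal E$ holds, the simulated run coincides with the true one. □

From now on, $\chi:\mathbb R\to[0,1]$ is a fixed $C^\infty$ function equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$.

### 4.1 Strongly monotone bifunctions

**Theorem 4.1.** There are absolute constants $c,c'>0$ such that the following holds for all large $n$ and $C=B$. Consider a method which makes at most $2^{cn^{1/5}}$ queries $(x,\sigma)\in\mathbb R^n\times[0,1]$ and receives $y_\sigma(x)$, $\varphi_\sigma(x)$ and $\nabla\varphi_\sigma(x)$. Then there is a $C^\infty$ equilibrium bifunction $f$ such that

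(a) $\nabla^2_{yy}f\succeq\frac12I$ everywhere;

(b) $f(x,y)+f(y,x)\le-\frac12\|x-y\|^2$ for all $x,y\in C$;

(c) $\|\nabla^2f\|\le n^{c'}$ on $3B\times C$;

(d) with probability at least $1/2$, the output $\hat x$ satisfies $\varphi(\hat x)\ge1$.

We first turn the classical game of naming the larger number into a monotone map on $\mathbb R^n$. Then we truncate its bifunction from below, so that the subproblems only reveal the next number.

*Proof.* Let $L=\lfloor(n/6000)^{1/5}\rfloor\ge2$ and

$$N=2^L,\qquad\delta=\frac1{32L^2},\qquad\kappa=32L^4,\qquad r=\frac1{200\kappa}.$$

*The hidden vectors.* Regard the binary strings of length $1,\dots,L$ as nodes of a tree, and number its leaves $1,\dots,N$ from left to right. The rank of a node is the number of its leftmost leaf. Attach to the nodes independent uniform unit vectors $e_\nu\in\mathbb R^n$. Let $\mathcal E$ be the event that $\langle e_\nu,e_{\nu'}\rangle\ge-\delta$ for all pairs of nodes. Let $p_j\in B$ be the average of the $L$ vectors on the path to leaf $j$.

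For $k<N$, the leaves $k+1,\dots,N$ are partitioned by at most $L$ subtrees, whose roots have rank greater than $k$. Let $v_k$ be $L$ times the sum of the vectors at these roots. Then $\|v_k\|\le L^2$, and on $\mathcal E$

$$\langle v_k,p_i\rangle\ge\mathbf 1_{\{i>k\}}-L^2\delta\qquad\forall\,i. \tag{9}$$

*A monotone map.* For every $x\in\mathbb R^n$ there is a probability vector $\lambda\in\mathbb R^N$ such that $z_0=\sum\lambda_ip_i$ satisfies

$$\kappa\langle x-z_0,\,p_j-z_0\rangle\le\sum_i\operatorname{sgn}(i-j)\lambda_i,\qquad j=1,\dots,N. \tag{10}$$

Indeed, by skew-symmetry, (10) is the variational inequality on the simplex for the affine map with components $\sum_i\operatorname{sgn}(i-j)\lambda_i-\kappa\langle x-z_0,p_j\rangle$.

Let $(\lambda',z_0')$ correspond to $x'$. Average (10) with the weights $\lambda'_j$ and add the symmetric inequality. The right-hand sides cancel, leaving

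$$\|z_0-z_0'\|^2\le\langle x-x',z_0-z_0'\rangle.$$

Thus $z_0=z_0(x)$ is well defined and nonexpansive.

Let $\xi$ have independent coordinates, each distributed as $r/\sqrt n$ times a variable with a fixed $C^\infty$ density supported in $[-1,1]$. In particular, $\|\xi\|\le r$. Define

$$z(x)=\mathbb E_\xi\,z_0(x+\xi),\qquad a(x,y)=\kappa\langle x-z(x),y-x\rangle,\qquad m(x)=\kappa\big(\|x\|^2/3+2\big).$$

The map $z$ is smooth and nonexpansive, with $\|z\|\le1$ and $\|z-z_0\|\le r$. Hence all $x,y$ satisfy

$$a(x,y)+a(y,x)\le0,\qquad a(y,x)\le\tfrac\kappa4\|x-z(y)\|^2\le\tfrac\kappa4(\|x\|+1)^2\le m(x)-\kappa. \tag{11}$$

Moreover, if $\|x\|\ge20$ and $\|y\|\le\|x\|/2+1$, then

$$a(x,y)\le\kappa\big(-\tfrac12\|x\|^2+\tfrac52\|x\|+1\big)\le-m(x)-\tfrac\kappa{30}\|x\|^2. \tag{12}$$

*An uninformative direction.* Let $k(x)$ be the largest rank of a node with $\langle e_\nu,x\rangle>\delta(1+\|x\|)$, and let $k(x)=1$ if there is none. With $p_{N+1}=p_N$, define the smooth map

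$$p(x)=\mathbb E_\xi\,p_{k(x+\xi)+1}.$$

Let $x$ be $t$-blind, with $1\le t<N$. Since $2r\le\delta$, every node of rank greater than $t$ satisfies $\langle e_\nu,x+\xi\rangle\le\delta(1+\|x+\xi\|)$. Thus $k(x+\xi)\le t$, and both $p(x)$ and its Jacobian are determined by $x$ and the vectors of rank at most $t+1$.

We claim that, on $\mathcal E$, such a point also satisfies

$$a(x,p(x))\le-\tfrac12\qquad\text{if }\|x\|\le20. \tag{13}$$

Fix $\xi$, and write $k=k(x+\xi)$ and $\Delta=\|x-z_0(x)\|$. Every node of rank greater than $k$ has $\langle e_\nu,x\rangle\le\delta(2+\|x\|)\le\delta(3+\Delta)$. By (9),

$$\sum_{i>k}\lambda_i\le\langle v_k,z_0\rangle+L^2\delta\le L^2\delta(3+\Delta)+L^2\Delta+L^2\delta\le\tfrac18+2L^2\Delta.$$

Therefore, (10) with $j=k+1$ gives

$$\kappa\langle x-z_0,p_{k+1}-x\rangle\le2\sum_{i>k}\lambda_i-1-\kappa\Delta^2\le-\tfrac34+4L^2\Delta-\kappa\Delta^2\le-\tfrac58.$$

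Replacing $z_0$ with $z$ costs at most $21\kappa r<1/8$. Averaging over $\xi$ proves (13).

*The bifunction.* Put $T_0=600\kappa$, $\rho=32T_0$ and

$$T(x)=1+(T_0-1)\,\chi\big((900-\|x\|^2)/500\big),\qquad Y(x)=x+T(x)\big(p(x)-x\big).$$

Thus $T=T_0$ for $\|x\|\le20$, $T=1$ for $\|x\|\ge30$, and $Y(x)\in\rho B$ for all $x$.

Fix a convex $C^\infty$ function $\psi$ with $\psi(s)=0$ for $s\le-1$ and $\psi(s)=s$ for $s\ge1$. Then $\Psi(s,s')=s'+\psi(s-s')$ is convex and nondecreasing in both arguments, and

$$s'\le\Psi(s,s')\le\max\{s,s'+1\}.$$

Define

$$q(x,y)=\langle x,y-x\rangle+\tfrac14\|y-x\|^2,\qquad b(x,y)=\rho^{-2}\big(\tfrac12\|y-Y(x)\|^2-q(x,y)\big)-m(x),$$

$$\tilde f(x,y)=\rho^{-2}q(x,y)+\Psi\big(a(x,y),b(x,y)\big),\qquad f(x,y)=\tilde f(\rho x,\rho y).$$

Since $a(x,\cdot)$ is affine and $b(x,\cdot)$ is convex, (a) holds. For $x,y\in\rho B$ we have $b(x,y)\le5-m(x)\le-1$, so $\tilde f(x,x)=0$. For such points we also have

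$$\Psi(a(x,y),b(x,y))\le\max\{a(x,y),\,6-m(x)\}.$$

By (11), the sum of this maximum and the one with $x,y$ exchanged is non-positive in each of the four possible cases. As $q(x,y)+q(y,x)=-\frac12\|x-y\|^2$, (b) follows.

The maps $z$ and $p$ are convolutions of maps bounded by one. Their derivatives of order $j\le2$ are therefore $O((n/r)^j)$. All the other ingredients and their first two derivatives are bounded by polynomials in $\kappa$ on $3\rho B\times\rho B$. This proves (c).

*The answers.* Blindness is invariant under scaling, so we work with $\tilde f$. The subproblem (1) then minimizes $\tilde f(x,y)+\frac\sigma2\rho^{-2}\|y-x\|^2$ over $\rho B$. Since $\Psi(a,b)\ge b$, its objective is at least

$$\tfrac12\rho^{-2}\big(\|y-Y(x)\|^2+\sigma\|y-x\|^2\big)-m(x). \tag{14}$$

The minimizer $\hat y$ of (14) is the projection of $(Y(x)+\sigma x)/(1+\sigma)$ onto $\rho B$.

Suppose $\mathcal E$ holds, $x$ is $t$-blind with $t<N$, and $\sigma\in[0,1]$. We check that

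$$a(x,\hat y)\le b(x,\hat y)-1, \tag{15}$$

using the bound $b(x,\hat y)\ge-m(x)-3\max\{1,\|x\|^2/\rho^2\}$.

- If $\|x\|\le20$, then $\hat y-x=T_0(p(x)-x)/(1+\sigma)$. By (13), $a(x,\hat y)\le-150\kappa\le-m(x)-4$.
- If $20<\|x\|\le30$, then $a(x,\hat y)=T(x)\,a(x,y')$, where $y'=(p(x)+\sigma x)/(1+\sigma)$ has norm at most $\|x\|/2+1$. Since $T\ge1$, (15) follows from (12).
- If $\|x\|>30$, then $\hat y$ is the projection of $y'$, and (12) applies to $\hat y$ directly.

By (15), the objective and (14) have the same value and the same first derivatives at $(x,\hat y)$. Hence $\hat y$ is the unique solution of the subproblem. Moreover, $\hat y$, the optimal value and its gradient in $x$ depend on the hidden vectors only through $p(x)$ and its Jacobian. Thus Lemma 4.1 applies. Taking $\sigma=0$ also shows that the gap equals $m(x)\ge1$ at every feasible $(N-1)$-blind point.

There are fewer than $2N$ nodes, so $\mathbb P(\mathcal E)\ge1-2N^2e^{-n\delta^2/2}$. A method with at most $2^L-2$ queries therefore returns a point with gap at least one with probability at least

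$$1-4N^2e^{-n\delta^2/2}\ge\tfrac12.$$

By Fubini's theorem, (d) holds for some fixed choice of the vectors. □

Multiplying $f$ by $\bar\sigma\ge1$ extends the result to parameters in $[0,\bar\sigma]$, at the price of a factor $\bar\sigma$ in (c). Thus the theorem covers every method that accesses $f$ only through the subproblems (1) and the associated gap and D-gap functions, provided its parameters are bounded in advance.

Some such bound is necessary. At interior points, $\sigma(x-y_\sigma(x))\to\nabla_yf(x,x)$ as $\sigma\to\infty$, so large parameters reveal the operator of an equivalent monotone variational inequality. In particular, the theorem does not cover the algorithm of [6], whose second parameter may grow without bound.

### 4.2 Dependence on the accuracy

The logarithmic bound of Proposition 3.1 does not extend to nonlinear couplings, not even to gradients.

**Theorem 4.2.** There is an absolute constant $c>0$ with the following property. For every sufficiently small $\varepsilon>0$ there are $n=O(\log^2(1/\varepsilon))$ and a compact convex set $C\subset B$ such that, for every method using at most $\varepsilon^{-c}$ best responses, there is a strongly convex $C^\infty$ function $V$ for which

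(a) $f(x,y)=\langle\nabla V(x),y-x\rangle$ satisfies (2), and (4) with $\Lambda=1$, $\eta=0$;

(b) with probability at least $1/2$, the output $\hat x$ satisfies $\varphi(\hat x)>\varepsilon$.

The construction is recursive. The target of one block of variables becomes visible only when all the later blocks are near their own targets. Moving the block to its target then replaces the later targets with new ones.

*Proof.* Let $L\ge2$ and $n=Ld$. Split $x$ into blocks $x_0,\dots,x_{L-1}\in\mathbb R^d$, and take $C=\{x:\sum_j\|x_j\|\le1\}$. Absolute constants $K\ge4$ and $\theta\in(0,1/4)$ will be fixed below. We use the scaled variables

$$z_j=2\theta^{-3j}x_j,\qquad u_j=\theta^jz_j.$$

*The function.* The nodes are now the $N=2^L-1$ binary strings $\nu$ of length $|\nu|\le L-1$, including the empty one. They are ranked in symmetric order: first the subtree of $\nu0$, then $\nu$, then the subtree of $\nu1$. Each node has an independent uniform unit vector $e_\nu$ in block $|\nu|$.

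For $v\in\mathbb R^d$, let $\pi(v)=\chi\big((4-\|v\|^2/K^2)/3\big)\,v$. Thus $\pi(v)=v$ if $\|v\|\le K$, and $\pi(v)=0$ if $\|v\|\ge2K$. Put $s_\nu=\langle e_\nu,\pi(z_{|\nu|})\rangle$.

For $m\ge1$, let $\chi_m(s)=\chi\big(2^{m+2}(s-\frac14)-1\big)$. Each $\chi_m$ vanishes on a neighbourhood of $(-\infty,\frac14]$ and equals one on $[\frac12,\infty)$. Furthermore,

$$\chi_m(s)>0\quad\Longrightarrow\quad\chi_{m'}(s)=1\quad\forall\,m'>m. \tag{16}$$

For $|\nu|=j$, define $w_\nu$ as a product with one factor for each proper prefix $\alpha$ of $\nu$. The factor is $\chi_{j-|\alpha|}(s_\alpha)$ if the path to $\nu$ turns right at $\alpha$, and $1-\chi_{j-|\alpha|}(s_\alpha)$ if it turns left. On each level these weights are non-negative and sum to one. Set

$$W_j=\sum_{|\nu|=j}w_\nu s_\nu,\qquad V=\sum_{j=0}^{L-1}\theta^{2j}\big(\tfrac12\|z_j\|^2-W_j\big).$$

*Convexity and smoothness.* Consider a derivative of $W_j$ of total order at most three, taken $q_k$ times along unit vectors of block $z_k$, $k\le j$. Its absolute value is at most

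$$c_0\,K^{1-q_j}\prod_{k<j}2^{(j-k)q_k}, \tag{17}$$

where $c_0\ge1$ is independent of $K$, $L$ and $d$. Indeed, derivatives of order $q$ of $s_\nu$ are $O(K^{1-q})$, and those of $\chi_m(s_\alpha)$ are $O(2^{mq})$. Now sum over the bits of $\nu$ from the last to the first. Each undifferentiated pair of factors sums to one, and at most three pairs are differentiated.

Fix $K=4c_0$, and then $\theta$ so small that

$$c_0K\big((1-2\theta)^{-2}-1\big)\le\tfrac18. \tag{18}$$

In particular, $\theta\le1/(32K)$.

In the variables $u$ we have $V=\frac12\|u\|^2-\sum_j\theta^{2j}W_j$. By (17), block $(k,i)$ of the Hessian of $\theta^{2j}W_j$ has norm at most $c_0/K$ if $k=i=j$. For the other $k,i\le j$ its norm is at most $c_0K(2\theta)^{(j-k)+(j-i)}$. After summation over $j$, the norms in any block row add up to at most $\frac14+\frac18$. Hence $\nabla_u^2V\succeq\frac12I$, and (2) holds. Also by (17), the second and third derivatives of $V$ in the variables $x$ are globally bounded by $2^{O(L)}$.

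Let $x^*$ be given by $z_j=e_{1^j}$ for all $j$, where $1^j$ is the string of $j$ ones. Then $x^*\in C$. Near it $W_j=\langle e_{1^j},z_j\rangle$, so $\nabla V(x^*)=0$.

Take $\delta=1/(8K)$. At a $t$-blind point, $s_\nu\le\frac14$ for all nodes of rank greater than $t$. Since $1^{L-1}$ has rank $N$, an $(N-1)$-blind point satisfies $\|z_{L-1}-e_{1^{L-1}}\|\ge\frac12$. Consequently,

$$\varphi(x)\ge\langle\nabla V(x),x-x^*\rangle\ge\tfrac12\|u-u^*\|^2\ge\theta^{2L}/8. \tag{19}$$

*The answers.* By (17) and (18), we have $\nabla_{x_k}V=2\theta^{-k}g_k$, where

$$g_k=z_k-\nabla_{z_k}W_k-\sum_{j>k}\theta^{2(j-k)}\nabla_{z_k}W_j. \tag{20}$$

Here the second term has norm at most $c_0$, and the last sum has norm at most $\frac18$. The set of best responses is determined by the indices maximizing $\theta^{-k}\|g_k\|$ and by the corresponding vectors $g_k$. Let ties be broken by a fixed rule depending only on this set.

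Let $x$ be $t$-blind. The weights $w_\nu$ and their gradients are determined by the vectors of rank at most $t$, because all the other factors are locally constant. Call $\nu$ *active* if

$$\operatorname{rank}\nu>t+1,\qquad w_\nu>0,\qquad\|z_{|\nu|}\|<2K.$$

An inactive node of rank greater than $t+1$ contributes nothing to $\nabla V$: either $w_\nu$ and its gradient vanish, or $s_\nu$ and its gradient do. If there is no active node, the answer therefore depends only on the vectors of rank at most $t+1$.

Otherwise, let $\nu$ be an active node of the largest length $j$. We claim that

$$\|g_k\|>\tfrac18\quad\text{for some }k>j. \tag{21}$$

First, $\nu$ is not a leaf. If it were, its predecessor in the ranking would be the last prefix $\alpha$ at which its path turns right. Then $w_\nu>0$ would force $s_\alpha>\frac14$, so $\alpha$ would have rank at most $t$ and $\nu$ would have rank at most $t+1$.

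Next, $\nu$ and the prefixes at which its path turns left have rank greater than $t$. For the prefixes at which it turns right, (16) applies. Hence all these nodes contribute the factor one to the weight of every node in the subtree of $\nu0$. In particular, $w_{\nu0}=1$.

Suppose (21) fails. Then (20) gives $\|z_{j+1}\|\le c_0+\frac14<K$. Hence $\nabla_{z_{j+1}}W_{j+1}=e_{\nu0}$ and $\|z_{j+1}-e_{\nu0}\|\le\frac14$. This implies $s_{\nu0}\ge\frac34$, and so $w_{\nu01}=1$ if that node exists. Repeating the argument down the tree shows that the leaf $\beta=\nu01\cdots1$ has $s_\beta\ge\frac34$, and thus rank at most $t$. But $\beta$ is the predecessor of $\nu$, which contradicts $\operatorname{rank}\nu>t+1$. This proves (21).

Vectors of rank greater than $t+1$ can affect $g_k$ only if $k\le j$ and $\|z_k\|<2K$. For these blocks,

$$\theta^{-k}\|g_k\|\le3K\theta^{-j}<\theta^{-j-1}/8,$$

so by (21) none of them is maximizing. The list of these blocks and all the remaining vectors $g_k$ are determined by $x$ and the vectors of rank at most $t+1$. The same is therefore true of the answer.

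*Conclusion.* Apply Lemma 4.1 with the sure event as $\mathcal E$, and with $d=O(L)$ such that $4^Le^{-d\delta^2/2}\le\frac12$. For any method making at most $2^L-3$ queries, some fixed choice of the vectors makes its output satisfy (19) with probability at least $1/2$.

Dividing $V$ by $2^{O(L)}$ gives (a) without changing the responses. The gap in (19) remains at least $2^{-c_1L}$ for an absolute constant $c_1$. Choosing the largest $L$ with $2^{-c_1L}>\varepsilon$ completes the proof. □

Among bounds that are polynomial in the dimension, the best exponent of $1/\varepsilon$ for smooth problems satisfying (2) is therefore positive and at most one. Its exact value is not determined here.
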